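\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\vr}{\vect{r}}
\newcommand{\ve}{\vect{e}}
\newcommand{\vth}{\vect{\theta}}
\newcommand{\vpi}{\vect{\pi}}
\newcommand{\vmu}{\vect{\mu}}
\newcommand{\vla}{\vect{\lambda}}
\newcommand{\vxi}{\vect{\xi}}
\newcommand{\vze}{\vect{\zeta}}
\newcommand{\cA}{\mathcal{A}}

\title[Fitting fractional phase--type distributions]{A dimension threshold for fitting multivariate fractional phase--type distributions with separated rewards}
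\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many observations reveal the hidden structure of a fractional phase--type distribution with index $\alpha$ on $\mathbb{R}_+^n$. The reward directions are assumed to be in general position, and one number $M$ controls their separation, the rates, the mean occupation times and the number of phases. For fixed $n$ and $\alpha<1$, the index, the directions and the expected product of the occupation times of any $n-1$ directions can be estimated with sample size and running time polynomial in $M$. For $n$ directions, $\exp(M^c)$ observations can be necessary. If each phase has its own direction and $\alpha\notin\{1/2,1\}$, then $N\ge M^{C}$ observations give the number of phases exactly and all parameters, up to relabelling and time reversal, at the rate $M^{C}N^{-1/2}$. This holds for reversible chains when $n\ge3$, and under a generic asymmetry condition when $n\ge4$. The result for reversible chains fails for $n=2$. It also fails in every fixed dimension for Kulkarni's class $\alpha=1$, where even the number of phases can require exponentially many observations.
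\end{abstract}
\maketitle

\section{Introduction}

Many risk models owe their flexibility to a layer that is never observed. It then matters whether a sample of moderate size says anything about this layer, and how the answer changes as the layer grows. Multivariate phase--type distributions are a case in point. Kulkarni \cite{Kul} obtained the class MPH$^*$ on $\mathbb{R}_+^n$ by letting each coordinate accumulate rewards until a Markov jump process with $p$ transient phases is absorbed. Albrecher, Bladt and Bladt \cite{ABB} replaced the exponential sojourn times by Mittag-Leffler times of index $\alpha\le1$. Their class MPH$^*_\alpha$ combines heavy tails and tail dependence with an explicit Laplace transform. They closed with two problems: to use the explicit formulas for fitting, and to decide from data how large the matrices should be.

Both problems are older than the fractional class. The standard tool is the EM algorithm \cite{ANO}, which was adapted to MPH$^*$ in \cite{Bre,ABY} by working with the marginals and their sum. It is a local search for a given $p$, and we know of no bound on the sample size or running time that it needs to recover a representation. There is also reason for pessimism, because one usually wants many more phases than coordinates. For Gaussian mixtures and independent component analysis, Anderson et al.\ \cite{And} showed that the sample size in fixed dimension can be superpolynomial in the number of components. Their polynomial algorithm needs a dimension that grows like a power of that number.

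In this paper we show that heavy tails remove this obstruction. We work with representations whose distinct reward directions are in general position. A number $M$ bounds $p$, $n$, the rates and the mean absorption times of the underlying Markov process, while $1/M$ is a lower bound for its mean occupation times and for the separation of the directions (Definition \ref{def:reg}). The results are as follows.

\begin{enumerate}[(a)]
\item For fixed $n$ and $\alpha<1$, polynomially many observations and operations give $\alpha$, the directions, and the expected product of the occupation times of any $n-1$ directions (Theorem \ref{thm:mom}). The number $n-1$ is sharp in every dimension $n\ge2$ (Theorem \ref{thm:n}).
\item Suppose that the phases have distinct directions and that $\alpha\notin\{1/2,1\}$. From $N\ge M^C$ observations, a polynomial-time procedure finds $p$ and estimates the whole representation, up to relabelling and time reversal, at the rate $M^CN^{-1/2}$. This holds for reversible chains if $n\ge3$, and for chains that satisfy an explicit asymmetry condition if $n\ge4$ (Theorem \ref{thm:fit}). After a small random perturbation, any representation with $n\geq 4$ falls into the second case with high probability and with polynomial $M$ (Theorem \ref{thm:smooth}).
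\item For reversible chains, neither $\alpha<1$ nor $n\ge3$ can be dropped. With $M$ polynomial in $p$, finding $p$ can take $e^{cp}$ observations when $\alpha=1$, in any fixed dimension (Theorem \ref{thm:light}). Finding the rates can take $\exp(cp^{1/4})$ observations when $\alpha<1$ and $n=2$ (Theorem \ref{thm:two}).
\end{enumerate}

Thus, for $\alpha\notin\{1/2,1\}$, four coordinates suffice to fit a typical model with any number of phases at polynomial cost. The reason is that for $\alpha<1$ each reward direction makes the characteristic function branch along a hyperplane. Any $n-1$ of these hyperplanes meet in a line that the others avoid, and the joint singularity along this line carries a mixed moment of the corresponding occupation times. A bounded number of evaluations of the characteristic function isolates that moment, however many other phases there are.

The first and last steps of our procedure have close predecessors. Reading directions, and their number, from the largest observations is an established method for heavy-tailed factor models \cite{JW,ADS,DTB}, and Lemma \ref{lem:dir} is a finite-sample version of it. That method sees the spectral measure, which does not determine the transitions between phases. At the other end, Pemmasani \cite{Pem} identifies an irreducible generator, up to certain partial time reversals, from the law of all its occupation times at a fixed horizon. Fixing signs along short cycles is familiar from the reconstruction of a matrix from its principal minors \cite{RKT}. In our setting the occupation times are not observed, since they are multiplied by stable noise and projected from $p$ dimensions to $n$. The main new points are that their dependence can be recovered through this projection, and the dimension at which this becomes possible.

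Section \ref{sec:back} collects the formulas that we need. Section \ref{sec:fit} develops the fitting procedure, and Section \ref{sec:ex} constructs the examples behind the lower bounds. Section \ref{sec:con} lists what remains open.

\section{Background}\label{sec:back}

\subsection{Multivariate fractional phase--type distributions (MPH$^*_\alpha$)}
Let $\vpi$ be a probability row vector, $\mat T$ an invertible $p\times p$ sub-intensity matrix, $\ve$ a column of ones and $\vect t=-\mat T\ve$. Let $\mat R$ be a non-negative $p\times n$ matrix and $0<\alpha\le1$. Following \cite{ABB}, we write $\vect Y\sim\mathrm{MPH}^*_\alpha(\vpi,\mat T,\mat R)$ if
\begin{equation}\label{eq:LT}
\E e^{-\inner{\vth}{\vect Y}}=\vpi\big(\mat\Delta(\mat R\vth)^\alpha-\mat T\big)^{-1}\vect t,\qquad \vth\in\mathbb{R}_+^n,
\end{equation}
where $\mat\Delta(\vect v)$ is the diagonal matrix with diagonal $\vect v$. The case $\alpha=1$ is MPH$^*$, for which we refer to \cite{BN}. We assume that $\mat R$ has no zero row. Dividing a row of $\mat R$ by $s>0$ and the same row of $\mat T$ by $s^\alpha$ does not change \eqref{eq:LT}, so we normalize $\mat R\ve=\ve$.

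The distinct rows $\vr_1,\dots,\vr_m$ of $\mat R$ are called the \emph{directions}. Consider the ordinary Markov jump process with parameters $(\vpi,\mat T)$, and let the \emph{occupation time} $W_i$ be the time it spends in phases with direction $\vr_i$. Put $\mu_i=\E W_i$, $\tau=\sum_iW_i$ and $\mat U=(-\mat T)^{-1}$. After merging equal rows, the product representation \cite[Section 3.3]{ABB} reads
\begin{equation}\label{eq:prod}
\vect Y\stackrel d=\sum_{i=1}^m Z_i\vr_i,\qquad Z_i=W_i^{1/\alpha}S_i,
\end{equation}
where the $S_i$ are independent of each other and of $\vect W$, with $\E e^{-uS_i}=e^{-u^\alpha}$. Hence, for $\vth\in\mathbb{R}^n$,
\begin{equation}\label{eq:cf}
\varphi(\vth):=\E e^{-\ii\inner{\vth}{\vect Y}}=\E e^{-\sum_i\lambda_iW_i},\qquad
\lambda_i=\lambda_i(\vth)=\big(\ii\inner{\vr_i}{\vth}\big)^\alpha .
\end{equation}
We use the principal branch, so $\operatorname{Re}\lambda_i\ge0$. Near the origin, in multi-index notation,
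\begin{equation}\label{eq:series}
\varphi=\sum_b(-1)^{|b|}\frac{\E\vect W^b}{b!}\vla^b,\qquad
\sum_{|b|=j}\frac{\E\vect W^b}{b!}=\frac{\E\tau^j}{j!}=\vpi\mat U^j\ve .
\end{equation}

These moments describe joint extremes. For $\alpha<1$ and distinct $i_1,\dots,i_k$, dominated convergence gives
\[
\Prob(Z_{i_1}>x,\dots,Z_{i_k}>x)=\Big(\frac{\E W_{i_1}\cdots W_{i_k}}{\Gamma(1-\alpha)^k}+o(1)\Big)x^{-k\alpha},\qquad x\to\infty .
\]
So the $\mu_i$ are the weights of the spectral measure of $\vect Y$. The higher products are the weights of simultaneous large shocks, as in hidden regular variation \cite{Res}.

\subsection{Simple representations and time reversal}
We call a representation \emph{simple} if $m=p$ and all $\mu_i>0$. For $\alpha<1$ it then has minimal order, because each direction is an atom of the spectral measure. For a simple representation we have $\vmu=\vpi\mat U$, and we put
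\[
\mat K=\mat U\mat\Delta(\vmu)^{-1},\qquad \mat H=\tfrac12(\mat K+\mat K^\top),\qquad \mat A=\tfrac12(\mat K-\mat K^\top).
\]
The pair $(\vmu,\mat K)$ determines the chain through
\begin{equation}\label{eq:inv}
\mat T=-\mat\Delta(\vmu)^{-1}\mat K^{-1},\qquad \vpi=\ve^\top\mat K^{-1}.
\end{equation}
Let $\mat V$ be diagonal with entries $\mu_i\lambda_i$. Since $\mat U\vect t=\ve$ and $\vpi\mat K=\ve^\top$,
\begin{equation}\label{eq:K}
\varphi=\vpi(\mat I+\mat K\mat V)^{-1}\ve=1-\ve^\top\mat V(\mat I+\mat K\mat V)^{-1}\ve .
\end{equation}
This is unchanged if $\mat K$ is replaced by $\mat K^\top$. The corresponding chain is the \emph{time reversal}, with sub-intensity matrix $\mat\Delta(\vmu)^{-1}\mat T^\top\mat\Delta(\vmu)$ and initial probabilities $\mu_it_i$. The chain is \emph{reversible} if $\mat A=\mat 0$, or equivalently if $\mu_it_{ij}=\mu_jt_{ji}$ for all $i,j$.

Comparing \eqref{eq:series} with \eqref{eq:K} gives Kac's moment formula (cf.\ \cite{FP}). For indices that need not be distinct, its cases of order two and three are
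\begin{align}
\E W_iW_j&=2\mu_i\mu_jH_{ij},\label{eq:m2}\\
\E W_iW_jW_l&=2\mu_i\mu_j\mu_l\big(H_{ij}H_{jl}+H_{jl}H_{li}+H_{li}H_{ij}+Q_{ijl}\big),\label{eq:m3}
\end{align}
where
\begin{equation}\label{eq:Q}
Q_{ijl}=A_{ij}A_{jl}+A_{jl}A_{li}+A_{li}A_{ij},\qquad\text{in particular}\quad Q_{iji}=-A_{ij}^2 .
\end{equation}

\section{Fitting multivariate fractional phase--type distributions}\label{sec:fit}

\subsection{The setting}
Rarely visited phases and nearly equal directions cannot be detected from few observations. The following definition quantifies this.

\begin{definition}\label{def:reg}
Let $M\ge2$ and $2\le d\le n$. A representation is \emph{$(M,d)$-regular} if
\begin{enumerate}
\item[\rm(R1)] $p,n\le M$, and the entries of $\mat T$ and $\mat U\ve$ have modulus at most $M$;
\item[\rm(R2)] $\mu_i\ge1/M$ for all $i$;
\item[\rm(R3)] each direction has distance at least $1/M$ from the linear span of any $d-1$ or fewer other directions.
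\end{enumerate}
\end{definition}

By (R1) we have $\E\tau^j\le j!\,M^j$. The data are $N$ independent copies of $\vect Y$, and neither $\alpha$ nor $p$ is known. A \emph{procedure} uses at most $N^C$ arithmetic operations, comparisons and evaluations of elementary functions on real numbers. Estimates are understood up to a relabelling of the directions, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

The index is assumed to lie in a compact set $\cA\subset(0,1)$. The positive constants $C,c$ may change from line to line. In this section they depend only on $\cA$ and on the order $k$ of the moments considered. We absorb constant factors into $M^C$. When $N$ exceeds a large power of $M$, we also absorb factors $M^C$ into $N^{-c}$ by decreasing $c$.

\subsection{The index and the directions}

\begin{lemma}\label{lem:dir}
There is a procedure with the following property. If $\alpha\in\cA$, the representation is $(M,2)$-regular and $N\ge M^C$, then with probability at least $1-N^{-c}$ it returns $m$ exactly, and $\alpha,\vr_1,\dots,\vr_m$ within $N^{-c}$.
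\end{lemma}

\begin{proof}
Let $Y_+=\inner{\ve}{\vect Y}=\sum_iZ_i$. Then
\[
h(u):=1-\E e^{-uY_+}=1-\E e^{-u^\alpha\tau}=u^\alpha\,\E\tau\,\big(1+O(M^3u^\alpha)\big).
\]
Take $u=N^{-1/4}$. By Hoeffding's inequality, the empirical versions of $h(u)$ and $h(2u)$ have errors at most $N^{-1/3}$ with the required probability. Their relative errors are then at most $CMN^{-1/12}$. Therefore $\hat\alpha=\log_2(\hat h(2u)/\hat h(u))$ is within $N^{-c}$ of $\alpha$.

Uniformly in $\alpha\in\cA$, we have $c\min(1,x^{-\alpha})\le\Prob(S_i>x)\le Cx^{-\alpha}$. Conditioning on $\vect W$ and using $\min(1,y)\ge y-y^2$, we get for $x^\alpha\ge4M^3$
\[
\sum_{i\ne j}\Prob(Z_i>x,Z_j>x)\le CM^2x^{-2\alpha},\qquad \Prob(Z_i>x)\ge cx^{-\alpha}/M .
\]
So, outside an event of probability $CM^2N^{-0.1}+M\exp(-cN^{0.25}/M)$, no observation has two of the $Z_i$ above $N^{0.55/\alpha}$, and for each $i$ some observation has $Z_i>N^{0.75/\alpha}$.

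Keep the observations with $Y_+>N^{2/(3\hat\alpha)}$. This threshold lies between $N^{0.6/\alpha}$ and $N^{0.75/\alpha}$. For each retained observation, $\vect Y/Y_+$ is within $2MN^{-0.05}\le N^{-0.04}$ of a direction, and every direction occurs. The directions are at least $1/M$ apart. Grouping points at distance less than $N^{-0.02}$ thus gives exactly $m$ groups, and we take one point $\hat\vr_i$ from each.
\end{proof}

\subsection{Mixed moments of the occupation times}
The next lemma is the central step. It isolates one coefficient of a power series in the $m$ variables $\lambda_i$, although only the $n$ variables $\vth$ are at our disposal. For an integer $s\ge1$ we use the condition
\begin{equation}\label{eq:res}
\alpha,2\alpha,\dots,s\alpha\notin\mathbb{Z}\qquad\text{for all }\alpha\in\cA .
\end{equation}
It holds automatically for $s=1$, and for $s=2$ it excludes only $\alpha=1/2$.

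\begin{lemma}\label{lem:ext}
Assume \eqref{eq:res} and let $\alpha\in\cA$. Let $m\le M$ directions satisfy {\rm(R3)}. Let $a$ be a multi-index with $|a|=k\ge1$ that has at most $d-1$ non-zero entries, none larger than $s$. Let $B\ge M$ and $0<\delta\le B^{-C}$. From $\alpha$, $\delta$ and the directions one can compute in polynomial time at most $C$ points $\vth_\nu\in\mathbb{R}^n$ and weights $\gamma_\nu\in\mathbb{C}$ with
\[
\|\vth_\nu\|\le\delta,\qquad \min_j|\inner{\vr_j}{\vth_\nu}|\ge\delta^{k+2},\qquad \sum_\nu|\gamma_\nu|\le\delta^{-C},
\]
such that every power series $f=\sum_bf_b\vla^b$ with $\sum_{|b|=j}|f_b|\le B^{j+1}$ for all $j$ satisfies
\[
\Big|\sum_\nu\gamma_\nu f\big(\vla(\vth_\nu)\big)-f_a\Big|\le B^C\delta^\alpha .
\]
\end{lemma}

\begin{proof}
Let $I$ be the support of $a$ and $E$ the span of the $\vr_i$, $i\in I$. We first find a vector $\vxi\perp E$ that is far from the other hyperplanes $\vr_j^\perp$, by Bang's argument \cite{Bang}. For $j\notin I$, the projection of $\vr_j$ on $E^\perp$ has length at least $1/M$. Let $\vect u_j$ be its normalization, and consider $\vxi=\sum_{j\notin I}\epsilon_j\vect u_j$ with signs $\epsilon_j$. If $\epsilon_j\inner{\vect u_j}{\vxi}<1/2$, changing $\epsilon_j$ increases $\|\vxi\|^2$ by more than $2$. After at most $m^2$ changes we therefore have
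\begin{equation}\label{eq:xi}
\vxi\perp E,\qquad\|\vxi\|\le M,\qquad|\inner{\vr_j}{\vxi}|\ge\frac1{2M}\quad(j\notin I).
\end{equation}

Let $(\vect v_i)_{i\in I}$ be the basis of $E$ dual to $(\vr_i)_{i\in I}$. By (R3), $\|\vect v_i\|\le M$. Put
\[
\vth(x)=u\Big(\vxi+\sum_{i\in I}x_i\vect v_i\Big),\qquad u=\delta^{k+1}.
\]
For $i\in I$ and $x_i>0$ we have $\lambda_i=(\ii u)^\alpha x_i^\alpha$. For $j\notin I$, \eqref{eq:xi} shows that $\lambda_j$ extends analytically to the polydisc $|x_i|\le\rho:=1/(4kM^2)$. In this range all the $\lambda$'s have modulus at most $(2Mu)^\alpha\le1/(2B)$.

We now use Richardson extrapolation in each variable. Let $D_i$ be the operator that doubles the argument $x_i$, let $J=(k+1)^2$, and define
\[
\mathcal D_i=\prod_{h=0}^{a_i-1}\prod_{l=0}^{J-1}\frac{D_i-2^{h\alpha+l}}{2^{a_i\alpha}-2^{h\alpha+l}} .
\]
The denominators are bounded away from zero by \eqref{eq:res}. The operator $\mathcal D_i$ fixes $x_i^{a_i\alpha}$ and annihilates $x_i^{h\alpha+l}$ for $h<a_i$ and $l<J$. Set
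\[
\Lambda f=\big((\ii u\delta)^{\alpha}\big)^{-k}\Big(\prod_{i\in I}\mathcal D_i\Big)f\big(\vla(\vth(x))\big)\Big|_{x=(\delta,\dots,\delta)} .
\]
This is a combination of at most $C$ values, taken at points with $\delta\le x_i\le C\delta$. Its weights have total modulus at most $C(u\delta)^{-k\alpha}$. The points and weights thus have the stated properties, and $\Lambda\vla^a=1$.

Suppose that $|b|\le k$ and $b\ne a$. Then $b_i<a_i$ for some $i\in I$. With the other variables fixed, $\vla^b=x_i^{b_i\alpha}g(x_i)$, where $g$ is analytic and bounded by $1$ for $|x_i|\le\rho$. The operator $\mathcal D_i$ removes the first $J$ terms of the Taylor series of $g$. Since $J=k(k+2)+1$, Cauchy's estimate gives
\[
|\Lambda\vla^b|\le C(\delta/\rho)^J\delta^{-k(k+2)\alpha}\le M^C\delta .
\]
All such $b$ together contribute at most $B^C\delta$. The terms with $|b|>k$ contribute at most
\[
C(u\delta)^{-k\alpha}\sum_{j>k}B^{j+1}(2Mu)^{j\alpha}\le B^Cu^\alpha\delta^{-k\alpha}=B^C\delta^\alpha .\qedhere
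\]
\end{proof}

In the following theorem, phases may share a direction and nothing is assumed about the pattern of transitions.

\begin{theorem}\label{thm:mom}
Let $1\le s\le k$ and assume \eqref{eq:res}. There is a procedure with the following property. Let $\alpha\in\cA$, let the representation be $(M,d)$-regular, and let $N\ge M^C$. With probability at least $1-N^{-c}$, the procedure returns $m$ exactly, and it returns within $N^{-c}$ the index, the directions, and every moment $\E\vect W^a$ such that $|a|\le k$ and $a$ has at most $d-1$ non-zero entries, none larger than $s$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:dir} to half of the sample. On its event of success, $\hat\alpha$ lies in a fixed compact neighbourhood of $\cA$ that satisfies \eqref{eq:res}. By (R3), any $d$ or fewer directions form a matrix with smallest singular value at least $1/(M\sqrt d)$. Hence the $\hat\vr_i$ satisfy (R3) with $2M^2$ in place of $M$.

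Apply Lemma \ref{lem:ext} to $\hat\alpha$ and the $\hat\vr_i$, with $B=2M^2$ and with the series $f$ in \eqref{eq:series}. Write $\hat\lambda_i=(\ii\inner{\hat\vr_i}{\vth})^{\hat\alpha}$. The map $(\alpha,y)\mapsto(\ii y)^\alpha$ is H\"older continuous for $|y|\le1$ and $\alpha$ in our compact set. At the points $\vth_\nu$, \eqref{eq:cf} therefore gives
\[
|\varphi-f(\hat\vla)|\le\sum_i\mu_i|\lambda_i-\hat\lambda_i|\le N^{-c_1}
\]
for some $0<c_1\le1/3$. There are at most $M^C$ points for all $a$ together. By Hoeffding's inequality, the empirical version $\hat\varphi$ of $\varphi$ from the other half of the sample is within $N^{-1/3}$ of $\varphi$ at all of them, with the required probability. Thus
\[
\Big|(-1)^{|a|}a!\sum_\nu\gamma_\nu\hat\varphi(\vth_\nu)-\E\vect W^a\Big|\le\delta^{-C}N^{-c_1}+M^C\delta^{\hat\alpha}.
\]
Choosing $\delta=N^{-c_2}$ with a small constant $c_2$ proves the theorem.
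\end{proof}

The procedure does not use the value of $M$. With $s=1$, $d=n$ and $k=n-1$, it covers all products of at most $n-1$ distinct occupation times, for every $\alpha<1$.

\subsection{Recovering the representation}
Even a simple representation need not be determined up to time reversal. For instance, a chain that visits each phase exactly once in a fixed order gives the same law for every order. Some condition is therefore needed. We call a simple representation \emph{$M$-skew} if any two entries in the same row of $\mat A$, the diagonal zero included, differ by at least $1/M$.

\begin{theorem}\label{thm:fit}
Let $\cA\subset(0,1)\setminus\{1/2\}$ be compact. Consider simple representations with $\alpha\in\cA$ that are
\begin{enumerate}[(i)]
\item reversible and $(M,3)$-regular, or
\item $M$-skew and $(M,4)$-regular.
\end{enumerate}
For each of the two classes there is a procedure which, given $M$ and $N\ge M^C$ observations, has the following property. For every $x\ge1$, with probability at least $1-N^{-c}-e^{-x^2}$, it returns $p$ exactly and returns $(\alpha,\vpi,\mat T,\mat R)$, up to relabelling and time reversal, with error at most
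\[
x\,M^CN^{-1/2}.
\]
\end{theorem}

\begin{proof}
We use the parameter $\vartheta=(\alpha,\mat R,\vmu,\mat K)$. It ranges over the affine space given by $\mat R\ve=\ve$ and, in case (i), by $\mat K=\mat K^\top$. As in the classical one-step method \cite[Section 5.7]{vdV}, we construct a preliminary estimate and then improve it by linearization.

\emph{Step 1: a preliminary estimate.} Apply Theorem \ref{thm:mom} with $s=2$ and $k=3$ to half of the sample. This gives $p=m$. By \eqref{eq:m2} it also gives $\alpha,\mat R,\vmu$ and $\mat H$ within $N^{-c}$, which is all that is needed in case (i).

In case (ii), \eqref{eq:m3} and \eqref{eq:Q} give in addition all $Q_{ijl}$ and $|A_{ij}|$ within $N^{-c}$. Take distinct $i,j,l$. Up to a common sign, a wrong choice of the signs of $A_{ij},A_{jl},A_{li}$ changes exactly one of them, say $A_{ij}$. This changes $Q_{ijl}$ by
\[
2|A_{ij}|\,|A_{li}-A_{lj}|\ge2M^{-2}.
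\]
The choice that fits $Q_{ijl}$ best therefore has the correct relative signs. Fix the sign of $A_{12}$ arbitrarily. The triples $(1,2,l)$ then determine the first row, and the triples $(1,j,l)$ determine the rest. We obtain $\mat A$ or $-\mat A$ within $N^{-c}$; for $p\le2$ there are no relative signs to find.

In both cases we now have an estimate $\vartheta_0$ within $N^{-c}$ of a point $\vartheta_*$, which is the true parameter or its reversal.

\emph{Step 2: a lower bound for the derivative.} Define $\varphi_\vartheta$ by the last expression in \eqref{eq:K}, whether or not $\vartheta$ comes from a chain. Formulas \eqref{eq:m2}--\eqref{eq:Q} remain true as identities for its Taylor coefficients. In this step $(\alpha,\mat R,\vmu,\mat K)$ denotes $\vartheta_0$. After replacing $M$ by a fixed power, it satisfies (R3), $1/M\le\mu_i\le M$ and $|K_{ij}|\le M$, and in case (ii) also $|A_{ij}|\ge1/M$ for $i\ne j$.

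We construct from $\vartheta_0$ a set $\Theta$ of at most $M^C$ points such that
\begin{equation}\label{eq:jac}
\omega:=\max_{\vth\in\Theta}|\dot\varphi(\vth)|\ge M^{-C}
\end{equation}
for every unit tangent vector $\dot\vartheta$. Here a dot denotes the derivative at $\vartheta_0$ along $\dot\vartheta$. The construction involves two small numbers $\eta$ and $\delta$, chosen below.

We first control $\dot\alpha$ and $\dot{\mat R}$. Let $u=\eta^{2/\alpha}$, and let $\vze$ satisfy $\|\vze\|\le2M$ and $|\inner{\vr_j}{\vze}|\ge\eta$ for all $j$. At $\vth=u\vze$ we have $|\lambda_j|\le M^C\eta^2$ and $|\dot\lambda_j|\le M^C\eta$. The terms of \eqref{eq:K} of degree at least two in $\mat V$ then contribute $O(M^C\eta^3)$ to $\dot\varphi$. Hence
\begin{equation}\label{eq:dot}
\begin{split}
-\frac{\dot\varphi(u\vze)}{\eta^2}
=\sum_j\big(\ii\inner{\vr_j}{\vze}\big)^\alpha
\Big[\dot\mu_j&+\mu_j\dot\alpha\log\big(\ii u\inner{\vr_j}{\vze}\big)\\
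&+\alpha\mu_j\frac{\inner{\dot\vr_j}{\vze}}{\inner{\vr_j}{\vze}}\Big]+O(M^C\eta).
\end{split}
\end{equation}
Put $u\ve$ and $2u\ve$ into $\Theta$. Subtracting \eqref{eq:dot} for $\vze=\ve$ from $2^{-\alpha}$ times \eqref{eq:dot} for $\vze=2\ve$ leaves the main term $\ii^\alpha\dot\alpha\log2\sum_j\mu_j$. So $|\dot\alpha|\le M^C(\omega\eta^{-2}+\eta)$.

For each $i$, take $\vxi$ and $\vect v_i$ from the proof of Lemma \ref{lem:ext} with $I=\{i\}$. Put into $\Theta$ the points $u\vze$ with $\vze=\vxi+\vect h+\eta\vect v_i$, where $\vect h$ is zero or $1/(8M)$ times a member of an orthonormal basis of $\vr_i^\perp$. Then $\inner{\vr_i}{\vze}=\eta$, and $|\inner{\vr_j}{\vze}|\ge1/(4M)$ for $j\ne i$. The right-hand side of \eqref{eq:dot} equals
\[
\ii^\alpha\alpha\mu_i\,\eta^{\alpha-1}\inner{\dot\vr_i}{\vxi+\vect h}+O\big(M^C\log(1/\eta)\big).
\]
Taking differences in $\vect h$ bounds the component of $\dot\vr_i$ orthogonal to $\vr_i$. This bounds $\dot\vr_i$ itself, since $\inner{\dot\vr_i}{\ve}=0$ and $\inner{\vr_i}{\ve}=1$. As $\alpha$ is bounded away from $1$, we obtain
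\[
\varepsilon:=|\dot\alpha|+\|\dot{\mat R}\|\le M^C(\omega\eta^{-2}+\eta^c).
\]

Finally, put into $\Theta$ the points of Lemma \ref{lem:ext} for the monomials $\lambda_i$, $\lambda_i^2$, $\lambda_i\lambda_j$ and $\lambda_i^2\lambda_j$, $i\ne j$. At these points, the part of $\dot\varphi$ due to $(\dot\alpha,\dot{\mat R})$ is at most $\delta^{-C}\varepsilon$. The part due to $(\dot\vmu,\dot{\mat K})$ is a power series in $\vla$ to which the lemma applies with $B=M^C$. The derivatives of the corresponding Taylor coefficients are therefore at most $\delta^{-C}(\omega+\varepsilon)+M^C\delta^\alpha$. By \eqref{eq:m2}--\eqref{eq:Q}, the same bound holds, up to a factor $M^C$, for $\dot\mu_i$, $\dot H_{ij}$ and $A_{ij}\dot A_{ij}$. In case (i) we have $\dot{\mat A}=\mat0$, and in case (ii) we can divide by $A_{ij}$. Altogether,
\[
1=\|\dot\vartheta\|\le M^C\delta^\alpha+M^C\delta^{-C}\eta^c+M^C\delta^{-C}\eta^{-2}\omega .
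\]
Choose first $\delta$ and then $\eta$ as negative powers of $M$, so small that the first two terms are at most $1/4$ each. This proves \eqref{eq:jac}. The choice also ensures that $\|\vth\|\le1$, $\|\mat K\mat V\|\le1/2$ and $\min_j|\inner{\vr_j}{\vth}|\ge M^{-C}$ on $\Theta$.

\emph{Step 3: iteration.} Let $\Phi(\vartheta)$ be the vector of real and imaginary parts of $\varphi_\vartheta(\vth)$, $\vth\in\Theta$. Let $\hat\Phi$ be its empirical version from the other half of the sample. By \eqref{eq:jac}, the Jacobian $\mat J$ of $\Phi$ at $\vartheta_0$ has the left inverse $\mat J^+=(\mat J^\top\mat J)^{-1}\mat J^\top$, of norm at most $M^C$. By the last sentence of Step 2, the second derivatives of $\Phi$ are at most $M^C$ on a ball of radius $M^{-C}$ about $\vartheta_0$. On a smaller ball of this kind, the map
\[
G(\vartheta)=\vartheta+\mat J^+\big(\hat\Phi-\Phi(\vartheta)\big)
\]
has Lipschitz constant $1/2$. Put $\chi=\|\mat J^+(\hat\Phi-\Phi(\vartheta_*))\|$. As long as the iterates $\vartheta_{l+1}=G(\vartheta_l)$ stay in the ball,
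\[
\|\vartheta_{l+1}-\vartheta_*\|\le\tfrac12\|\vartheta_l-\vartheta_*\|+\chi .
\]
Hoeffding's inequality gives $\chi\le xM^CN^{-1/2}$ with probability at least $1-e^{-x^2}$, for every $x\ge1$. In particular, $\chi\le N^{-1/4}$ with probability at least $1-N^{-c}$, and then the iterates do stay in the ball. After $\lceil\log_2N\rceil$ steps the error is at most $2\chi+1/N$.

The true $\mat K^{-1}=-\mat\Delta(\vmu)\mat T$ has norm at most $M^C$, so passing to $(\vpi,\mat T)$ by \eqref{eq:inv} costs a factor $M^C$. To return a valid representation, we replace negative probabilities, rates and rewards by zero and renormalize. This again only changes $C$.
\end{proof}

\subsection{Randomly perturbed representations}
Theorem \ref{thm:fit}(ii) would say little if $M$ were usually exponential in $p$. In the spirit of the smoothed analysis in \cite{And}, we show that it is usually polynomial.

\begin{theorem}\label{thm:smooth}
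Let $n\ge4$ and $0<\sigma,\varepsilon\le1$. Take any $(\vpi,\mat T,\mat R)$, not necessarily normalized, whose entries have modulus at most $1$. Add independent uniform variables on $[\sigma,2\sigma]$ to all transition rates, exit rates and rewards, adjust the diagonal of $\mat T$, and normalize. With probability at least $1-\varepsilon$, the result is simple, $M$-skew and $(M,4)$-regular with $M=(pn/(\sigma\varepsilon))^C$, where $C$ is absolute.
\end{theorem}

\begin{proof}
Put $L=pn/\sigma$. Normalization rescales rows by factors between $L^{-C}$ and $L^C$ and leaves $\mat K$ unchanged, so we may ignore it. Every perturbed rate is at least $\sigma$, and the total rate out of a phase is at most $3p$. Thus $\mat U\ve\le\ve/\sigma$ and $\mu_i\ge\sigma/(3p)^2$. This gives (R1) and (R2), and $\|\mat K^{-1}\|\le L^C$.

Given at most three rows of $\mat R$, choose a unit vector orthogonal to them. One of its coordinates has modulus at least $n^{-1/2}$. So any other row is within $\eta$ of their span with probability at most $2\eta\sqrt n/\sigma$.

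Now let $f=A_{ij}-A_{il}$ with $j\ne l$, regarded as a function of the $p^2$ rates. These are linear coordinates for $\mat T$. We have $f=\operatorname{tr}(\mat F^\top\mat K)$ for an antisymmetric $\mat F$ with $\|\mat F\|^2\ge1/2$. Let $\mat P$ be the orthogonal projection on $\vpi^\perp$. Move $\mat K$ with velocity $\mat P\mat F$ and keep $\vmu$ fixed. By \eqref{eq:inv}, $\vpi$ stays fixed and $\mat T$ moves with speed at most $L^C$. The non-zero singular values of $\mat F$ occur in pairs, so
\[
\dot f=\|\mat P\mat F\|^2\ge\tfrac12\|\mat F\|^2\ge\tfrac14 .
\]
At every possible value of the rates, some partial derivative of $f$ therefore has modulus at least $L^{-C}$.

A single rate enters only one row of $\mat T$. By Cramer's rule, each entry of $\mat K$ is a ratio of two affine functions of that rate, and so $f$ is rational of degree at most four in it. On a coordinate line, the set where $|f|\le\eta$ and the derivative has modulus at least $L^{-C}$ thus has length at most $8\eta L^C$. Summing over the coordinates gives $\Prob(|f|\le\eta)\le L^C\eta$. A union bound with $\eta=\varepsilon L^{-C}$ completes the proof.
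\end{proof}

\section{Three hard examples}\label{sec:ex}

In this section $n\ge2$ and $\alpha$ are fixed, constants may depend on both, and $q$ is a large integer. We construct pairs of regular representations with $M=q^C$ whose laws are very close in total variation. If the distance is $\epsilon$, then any test that is correct with probability $2/3$ under both laws needs at least $1/(3\epsilon)$ observations, whatever its running time.

\subsection{A common construction}
We use the directions
\[
\vr_j=\vr\Big(\frac j{2q}\Big),\quad j=1,\dots,2q,\qquad \vr(x)=\frac{(1,x,\dots,x^{n-1})}{1+x+\dots+x^{n-1}} .
\]
By Vandermonde's formula they satisfy (R3) with $d=n$ and $M=q^C$.

The phases $1,\dots,q$ form the \emph{stem}. They have the directions $\vr_1,\dots,\vr_q$, and jumps between neighbours occur at rate $1$. The process starts in phase $1$ and is absorbed only from there, at rate $1$. If $\mat T_0$ is the sub-intensity matrix of the stem alone, then $(-\mat T_0)^{-1}$ has the entries $\min(i,j)$.

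The remaining phases form the \emph{crown} and have directions among $\vr_{q+1},\dots,\vr_{2q}$. The crown is entered only from phase $q$ and leads back only to phase $q$. It does not affect the law of the occupation times of the stem, which have mean $1$. Each crown below has at most $q^C$ phases, rates at most $q^C$, and mean return time at most $n$ from each of its phases. So (R1) holds with $M=q^C$.

\begin{lemma}\label{lem:tv}
Let $\varphi,\varphi'$ belong to two such crowns, and let $\varepsilon$ be the integral of $|\varphi-\varphi'|$ over $\|\vth\|\le1/2$. The two laws have total variation distance at most $q^C(\varepsilon+e^{-cq})^c$.
\end{lemma}

\begin{proof}
Paths that do not reach phase $q$ contribute equally to $\varphi$ and $\varphi'$. Every other path has a sojourn of rate $2$ in each of the phases $1,\dots,q-1$. Conditioning on the sequence of phases in \eqref{eq:cf} gives
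\[
|\varphi-\varphi'|\le2\prod_{j<q}\Big|\frac2{2+\lambda_j}\Big|\le2\prod_{j<q}\big(1+|\lambda_j|^2/4\big)^{-1/2}.
\]
For unit vectors $\vth$, the functions $x\mapsto|\inner{\vr(x)}{\vth}|$ on $[0,1/2]$ are uniformly Lipschitz, and by compactness their maxima are bounded away from zero. Hence, for every $\vth$, at least $cq$ indices $j<q$ have $|\lambda_j|\ge c\|\vth\|^\alpha$. It follows that $|\varphi-\varphi'|\le2(1+c\|\vth\|^{2\alpha})^{-cq}$, and the integral of this bound over $\|\vth\|>1/2$ is at most $e^{-cq}$.

By Fourier inversion, the difference of the two laws has a density bounded by $\varepsilon'=\varepsilon+e^{-cq}$. Under either law, $\Prob(Y_+>x)\le2(1-\E e^{-Y_+/x})\le q^Cx^{-\alpha}$. The distance is therefore at most $\varepsilon'x^n+q^Cx^{-\alpha}$. Take $x=(\varepsilon')^{-1/(n+\alpha)}$.
\end{proof}

\subsection{The number of phases in Kulkarni's class}
For $\alpha=1$ the characteristic function is analytic at the origin, and we can match many of its derivatives.

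\begin{theorem}\label{thm:light}
Let $\alpha=1$ and $n\ge2$. For all large $q$ there are two simple, reversible, $(q^C,n)$-regular representations, of minimal orders $2q$ and $2q-1$, whose laws have total variation distance at most $e^{-cq}$.
\end{theorem}

\begin{proof}
Let the crown have one phase $j$ with direction $\vr_j$ for each $q<j\le2q$. It is entered at rate $\kappa_j$ and left for phase $q$ at rate $1$. Then $\mu_j=\kappa_j$, and the chain is reversible. Eliminating the crown by a Schur complement gives
\begin{equation}\label{eq:schur}
\varphi=\Big[\big(\mat\Delta(\lambda_1,\dots,\lambda_{q-1},\lambda_q+g)-\mat T_0\big)^{-1}\Big]_{11},\qquad g=\sum_{j>q}\frac{\kappa_j\lambda_j}{1+\lambda_j}.
\end{equation}
Here $\operatorname{Re}g\ge0$. By the Feynman--Kac formula, the entries of the inverse are bounded in modulus by those of $(-\mat T_0)^{-1}$, whose first row and column consist of ones. The resolvent identity then gives $|\varphi-\varphi'|\le|g-g'|$ for any two choices of the rates.

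Let $k=\lfloor(q-2)/(n-1)\rfloor$. The functions $x\mapsto\inner{\vr(x)}{\vth}^l$ with $l\le k$ are polynomials of degree at most $k(n-1)$ divided by $(1+\dots+x^{n-1})^k$. They span a space of dimension less than $q$. So there is a non-zero real vector $(y_j)_{j>q}$ with $\sum_jy_j\lambda_j(\vth)^l=0$ for all $\vth$ and all $l\le k$. Scale it so that $\max_j|y_j|=y_{j_0}=1$.

Put $\kappa_{j_0}=1$ and $\kappa_j=2$ otherwise, and let $\kappa_j'=\kappa_j-y_j$. Then $\kappa'_{j_0}=0$, and we delete phase $j_0$ from the second representation. All other $\kappa_j'$ lie in $[1,3]$, so both representations are regular. For $\|\vth\|\le1/2$ we have $|\lambda_j|\le1/2$, and the geometric series gives $|g-g'|\le q2^{-k}$. Lemma \ref{lem:tv} yields the bound on the distance.

For minimality, consider the Laplace transform along a positive ray $u\vth$ on which the $\inner{\vr_j}{\vth}$ are distinct. As a rational function of $u$, $g$ has degree equal to the size of the crown. Written as a continued fraction, \eqref{eq:schur} gains one degree with each phase of the stem. The degrees are thus $2q$ and $2q-1$, while a representation of order $p$ gives degree at most $p$.
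\end{proof}

\subsection{Products of $n$ occupation times}
For $\alpha<1$, the singular hyperplanes cut $\mathbb{R}^n$ into only $O(q^{n-1})$ cones, and on each cone few numbers describe $\varphi$ accurately. A family with $cq^n$ parameters must therefore contain nearly equal laws. Counting arguments of this kind are known from nonlinear approximation \cite{DHM} and inverse problems \cite{Man}.

\begin{lemma}\label{lem:bu}
Let $\alpha<1$. Consider crowns with fixed phases and directions whose rates depend continuously on $w\in[-1/2,1/2]^D$, where $D=\binom qn$. There is a $w$ on the boundary of the cube such that the laws for $w$ and $-w$ have total variation distance at most $\exp(-cq^{1/(2n)})$.
\end{lemma}

\begin{proof}
Consider the hyperplanes $\vr_j^\perp$ together with the coordinate hyperplanes. Any $n$ of their normals are independent, because a Vandermonde matrix with distinct positive nodes has no vanishing minor. The arrangement thus has at most $Cq^{n-1}$ rays, each contained in exactly $n-1$ hyperplanes. Its barycentric subdivision consists of at most $Cq^{n-1}$ simplicial cones. On each cone, no coordinate and no form $\inner{\vr_j}{\cdot}$ changes sign.

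Fix a cone with unit generators $\vxi_1,\dots,\vxi_n$, and write $\vth=\sum_le^{z_l}\vxi_l$. Then
\[
\lambda_j=e^{\pm\ii\pi\alpha/2}\Big(\sum_l|\inner{\vr_j}{\vxi_l}|e^{z_l}\Big)^\alpha .
\]
This is analytic and has non-negative real part when all $|\operatorname{Im}z_l|<\beta:=\pi(1-\alpha)/2$. By \eqref{eq:cf}, $\varphi_w$ extends analytically to that region and is bounded there by $1$.

The generators lie in one orthant, so real points with $\|\vth\|\le1$ have all $z_l\le0$. For an integer $L\ge1$, those with some $z_l<-L$ occupy a volume at most $ne^{-L}$ in $\vth$. Cover $[-L,0]^n$ by $CL^n$ cubes of half-side $\beta/8$. At each centre, record the Taylor coefficients of $\varphi_w$ whose order is less than $L$ in every variable.

For all cones together, we have recorded at most $Cq^{n-1}L^{2n}$ real numbers, which depend continuously on $w$. With $L=\lfloor cq^{1/(2n)}\rfloor$ there are fewer than $D$ of them. By the Borsuk--Ulam theorem, some $w$ on the boundary of the cube has the same record as $-w$. Cauchy's estimates then give $|\varphi_w-\varphi_{-w}|\le C8^{-L}$ on all the small cubes. The integral of $|\varphi_w-\varphi_{-w}|$ over the unit ball is therefore at most $Cq^{n-1}e^{-L}$, and Lemma \ref{lem:tv} applies.
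\end{proof}

\begin{theorem}\label{thm:n}
Let $\alpha<1$ and $n\ge2$. For all large $q$ and $M=q^C$, there are two $(M,n)$-regular representations with the same directions whose laws have total variation distance at most $\exp(-cq^{1/(2n)})$, while their values of $\E W_{i_1}\cdots W_{i_n}$ differ by at least $1/M$ for some distinct $i_1,\dots,i_n$.
\end{theorem}

\begin{proof}
For each $n$-element subset $I$ of $\{q+1,\dots,2q\}$, let the crown contain a separate path of $n$ phases with the directions $\vr_j$, $j\in I$. The path is entered at rate $\kappa_I=\eta(1+w_I)$, where $\eta=q^{-2n-3}$. It is traversed at unit rates and ends in phase $q$. All $\mu_j$ are at least $\eta/2$, so the representations are regular.

Given $W_q$, the numbers of traversals of the paths are independent Poisson variables with means $\kappa_IW_q$. The moment--cumulant formula gives
\[
\E\prod_{j\in I}W_j=\sum_{\mathcal P}\E W_q^{|\mathcal P|}\prod_{J\in\mathcal P}\ \sum_{I'\supseteq J}\kappa_{I'},
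\]
where $\mathcal P$ runs over the partitions of $I$. We have $\E W_q=1$ and $\E W_q^l\le l!\,q^l$, and each inner sum is at most $2\eta q^n$. The moment thus equals
\[
\kappa_I+O\big((\eta q^{n+1})^2\big)=\eta\big(1+w_I+O(1/q)\big).
\]
Take $w$ from Lemma \ref{lem:bu} and $I$ with $|w_I|=1/2$. The moments for $w$ and $-w$ differ by at least $\eta/2$.
\end{proof}

\subsection{Reversible chains in two dimensions}
For $n=2$, the transition rates of a simple representation already supply enough parameters.

\begin{theorem}\label{thm:two}
Let $\alpha<1$ and $n=2$. For all large $q$ there are two simple, reversible, $(q^C,2)$-regular representations of order $2q$, with the same $\vpi$ and $\mat R$, such that one transition rate differs by $1$ and the laws have total variation distance at most $\exp(-cq^{1/4})$.
\end{theorem}

\begin{proof}
Let the crown have one phase $j$ with direction $\vr_j$ for each $q<j\le2q$. Join it to phase $q$ at rate $1$ in both directions. Join two phases $j<l$ of the crown at rate $1+w_{jl}$ in both directions. Then $\mat T$ is symmetric and $\vpi=\vect t^\top$, so all $\mu_j=1$ and the chain is reversible. Take $w$ from Lemma \ref{lem:bu}. Some $|w_{jl}|$ equals $1/2$, and the corresponding rates for $w$ and $-w$ differ by $1$.
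\end{proof}

\section{Conclusion}\label{sec:con}

The fractional power in \eqref{eq:LT} was introduced in \cite{ABB} to model dependent heavy tails. We have seen that it also makes the hidden chain statistically accessible. For regular representations in fixed dimension $n$, expected products of $n-1$ distinct occupation times can be estimated at polynomial cost, while products of $n$ in general cannot. For the simple representations of Theorem \ref{thm:fit}, this answers both the fitting problem and the problem of choosing the number of phases. For reversible chains and $\alpha\ne1/2$, polynomial cost is possible exactly when $\alpha<1$ and $n\ge3$.

The exponents in our bounds are large, and we make no claim about the numerical performance of the procedure. The lower bounds concern the hidden parameters and do not prevent a good approximation of the law itself. We have not settled the cost of recovering the full representation when $\alpha=1/2$, where $\lambda_i^2$ has no singularity, or when $n=3$ and the chain is not reversible. If several phases share a direction, Theorem \ref{thm:mom} gives moments but not the matrices. It would also be of interest to treat the extension of \cite{ABB} to componentwise powers when these powers are unknown.

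\begin{thebibliography}{99}

\bibitem{ABB} H.~Albrecher, M.~Bladt and M.~Bladt. Multivariate fractional phase--type distributions. \emph{Fract. Calc. Appl. Anal.}, 23:1431--1451, 2020. arXiv:2003.11122.

\bibitem{ABY} H.~Albrecher, M.~Bladt and J.~Yslas. Fitting inhomogeneous phase-type distributions to data: the univariate and the multivariate case. \emph{Scand. J. Stat.}, 49:44--77, 2022.

\bibitem{And} J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In \emph{Proc. COLT}, 2014. arXiv:1311.2891.

\bibitem{ANO} S.~Asmussen, O.~Nerman and M.~Olsson. Fitting phase-type distributions via the EM algorithm. \emph{Scand. J. Stat.}, 23:419--441, 1996.

\bibitem{ADS} M.~Avella Medina, R.~A. Davis and G.~Samorodnitsky. Spectral learning of multivariate extremes. arXiv:2111.07799.

\bibitem{Bang} T.~Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.}, 2:990--993, 1951.

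\bibitem{BN} M.~Bladt and B.~F. Nielsen. \emph{Matrix-Exponential Distributions in Applied Probability}. Springer, 2017.

\bibitem{Bre} L.~Breuer. A semi-explicit density function for Kulkarni's bivariate phase-type distribution. \emph{Stoch. Models}, 32:632--642, 2016.

\bibitem{DTB} S.~Deng, H.~Tang and S.~Bai. On estimation and order selection for multivariate extremes via clustering. arXiv:2406.14535.

\bibitem{DHM} R.~A. DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{FP} P.~J. Fitzsimmons and J.~Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Process. Appl.}, 79:117--134, 1999.

\bibitem{JW} A.~Jan{\ss}en and P.~Wan. $k$-means clustering of extremes. \emph{Electron. J. Stat.}, 14:1211--1233, 2020.

\bibitem{Kul} V.~G. Kulkarni. A new class of multivariate phase type distributions. \emph{Oper. Res.}, 37:151--158, 1989.

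\bibitem{Man} N.~Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems}, 17:1435--1444, 2001.

\bibitem{Pem} A.~Pemmasani. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587.

\bibitem{Res} S.~Resnick. Hidden regular variation, second order regular variation and asymptotic independence. \emph{Extremes}, 5:303--336, 2002.

\bibitem{RKT} J.~Rising, A.~Kulesza and B.~Taskar. An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra Appl.}, 473:126--144, 2015.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
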